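# The Cost of a Prescribed Order in the Bottom-Left Placement Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Ye and Chen proved that $n$ rectangles which fit in a $W\times H$ container can be packed by placing them on bottom-left corners, one at a time, in a suitable order. This paper determines what is lost when the order is prescribed and the corners are chosen optimally, with the whole sequence known. In a strip of width $W$, the worst-case height is $(n/2+O(1))H$. For a uniformly random order, the worst-case expected height is $(\frac12\ln n+O(1))H$. In a strip of width $(1+a)W$, the worst-case height over all $n$ and all orders is $(1+o(1))H/a$ as $a\to0$. Finally, a $(1+a)W\times(1+b)H$ container accommodates every order if $ab\ge2048$, but not if $ab<1/4$.

## 1. Introduction

An instance of the rectangle packing problem consists of $n$ rectangles with positive real sides and a container of width $W$ and height $H$. It is *feasible* if the rectangles have an axis-parallel packing in the container, quarter turns being allowed. By the bottom-left placement theorem of Huang, Ye and Chen [9], every feasible instance can be solved by a sequence of placements on bottom-left corners.

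The search based on that theorem ranges over orders, orientations and corners, and the $n!$ orders are a major part of its cost. In applications the order may also be dictated by a conveyor or a loading schedule. This raises the following question. If the choice of order is taken away, how much of the theorem can be saved by a good choice of corners?

Earlier work mostly gives up the other choice. The Bottom-Left heuristic always takes the lowest corner. Baker, Coffman and Rivest [3] showed that it can be arbitrarily bad on a poor order, and that it is within a factor 3 of the optimal strip height when widths decrease. Hougardy and Zondervan showed that it can lose a factor $4/3-\varepsilon$ under its best order [7], and found an order with ratio $13/6$ [8].

A prescribed order has also been studied in online packing with Tetris and gravity constraints, where each rectangle must descend from above to a supported position. A constant ratio is possible for squares [5], but not for nonrotatable rectangles [2]. For aspect ratios up to $\kappa$, Rasmussen [12] showed that the best ratio is $\Theta(\kappa)$. These lower bounds either fix the placement rule or forbid entering an enclosed hole, and the placement theorem does neither. We know of no earlier tight bounds for optimally chosen corners, for a random order or for a widened strip.

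This paper gives such bounds. Let the rectangles form a feasible instance, and let the packer see the whole sequence and use any corner, including those in holes. Our main result is as follows.

*In the worst case over instances, the least attainable height is*

- *$(n/2+O(1))H$ for the worst order, in a strip of width $W$;*
- *$(\frac12\ln n+O(1))H$ in expectation for a uniformly random order, in a strip of width $W$;*
- *$(1+o(1))H/a$ for the worst order and unrestricted $n$, in a strip of width $(1+a)W$, as $a\to0$.*

We also prove an approximate placement theorem that holds for every order: *a $(1+a)W\times(1+b)H$ container suffices whenever $ab\ge2048$*. The condition on $ab$ is necessary up to a constant factor.

All the lower bounds come from one family of instances, which alternates tall and flat rectangles as in [3]. The first bound is only a small step from that idea. Most of the work lies in showing that no other instance is substantially worse. We borrow geometric size classes from shelf algorithms [4], linear grouping from bin packing [6], and the energy increment argument from the regularity lemma for words [1].

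Section 2 fixes the terminology and Section 3 proves the lower bounds. Sections 4 and 5 prove the matching upper bounds for a prescribed and a random order. Section 6 lists open problems.

## 2. Notations and definitions

The origin is the bottom-left corner of the container or strip. Rectangle $i$ has width $w_i$, height $h_i$ and bottom-left vertex $(x_i,y_i)$. In a packing, the interiors of the rectangles are disjoint.

**Definition 1 (Bottom-Left Placement Action [9]).** Such an action adds a rectangle at a free position from which it can slide neither left nor down. Thus its left side touches the border or an earlier rectangle along a segment of positive length, and so does its bottom side. The position need not be reachable from outside.

**Definition 2 (Cost of an Order).** Let $\sigma$ be an order of the rectangles of a feasible instance, and let $a\ge0$. Consider all packings of the strip of width $(1+a)W$ obtained by bottom-left placement actions in the order $\sigma$, with any orientations. The least height of such a packing, divided by $H$, is $\operatorname{cost}_a(\sigma)$. We put

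- $F(n)=\sup\operatorname{cost}_0(\sigma)$, over feasible instances with $n$ rectangles and all their orders;
- $G(a)=\sup\operatorname{cost}_a(\sigma)$, over all feasible instances and all their orders;
- $R(n)=\sup\mathbb E\operatorname{cost}_0(\sigma)$, over feasible instances with $n$ rectangles, where $\sigma$ is uniformly random.

**Definition 3 (Ordered Packing).** A packing of a sequence is *ordered* if, whenever $i$ precedes $j$,
$$x_j\ge x_i+w_i\qquad\text{or}\qquad y_j\ge y_i+h_i .$$
In the first case $j$ is *right of* $i$, and in the second it is *above* $i$. No contacts are required. This is the condition behind the staircase placements of [11]; see also [10].

**Definition 4 (Online).** A placement is *online* if the position of each rectangle depends only on the container, that rectangle and its predecessors.

For upper bounds we fix the orientations of one feasible packing and never rotate. We may then scale the two axes independently. With $W=H=1$, all sides are at most 1 and the total area is at most 1.

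## 3. Lower bound theorem

Let $1\le m\le n$, $0\le a<1/m$ and $0<\eta<1$. The instance $I(n,m)$ has a unit square as its container and consists of

- $m$ *posts* of width $1/m$ and distinct heights in $[1-\eta,\,1-\eta/2]$;
- $n-m$ *bars* of width 1 and height $\eta/(2n)$.

It is feasible: put the posts side by side and pile the bars above them.

To exclude rotations, stretch the instance vertically until every rectangle is taller than $1+a$. A rotated rectangle then does not fit in the strip. We continue to measure heights in units of $H$. A post is a *record* if it is taller than all earlier posts.

**Lemma 1 (Shelf Lemma).** *Suppose that an initial segment of an order $\sigma$ of $I(n,m)$ contains $r$ record posts and no two consecutive posts. Then $\operatorname{cost}_a(\sigma)\ge(1-\eta)r$.*

**Proof.** Every rectangle rests on the floor or on an earlier rectangle. Hence, at any time, the projections of the placed rectangles on the $y$-axis cover an interval $[0,Y]$. A bar and any other rectangle have total width greater than $1+a$, so their projections have disjoint interiors. Therefore every bar is placed exactly at the current height $Y$.

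Call the band between two successive bars, or between the floor and the first bar, a *shelf*. A post either goes into an existing shelf or stands above all bars. In the initial segment, each post is the first rectangle or directly follows a bar. A post standing above all bars therefore rests on the last bar, or on the floor if there is none. It follows that the height of each shelf is zero or the height of one earlier post.

A record post thus fits in no existing shelf, and it raises $Y$ by at least $1-\eta$. $\square$

**Theorem 1 (Lower Bound Theorem).** *The following hold, even though rotations are allowed.*

1. *$F(n)\ge\lceil n/2\rceil$.*
2. *$G(a)\ge\lceil1/a\rceil-1$ for $0<a<1$.*
3. *$R(n)\ge\frac12\ln n-1$.*
4. *If $a,b>0$ and $ab<1/4$, then some feasible instance has an order in which bottom-left placement actions cannot pack it into a $(1+a)W\times(1+b)H$ container.*

**Proof.** In each part we take $\eta$ arbitrarily small.

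For parts 1 and 2, alternate posts and bars, starting with a post, and let the post heights increase. Lemma 1 applies with $r=m$. Take $m=\lceil n/2\rceil$ for part 1. Take $m=\lceil1/a\rceil-1$ and $n=2m-1$ for part 2.

For part 3, take $m=\lfloor\sqrt n\rfloor$. The positions of the posts form a uniformly random $m$-subset, independent of the relative order of their heights. For each $l<m$, the $l$th and $(l+1)$th posts are consecutive with probability
$$\binom{n-1}{m-1}\Big/\binom nm=\frac mn\le\frac1m .$$
So with probability at least $\frac1k(1-\frac km)$, the $k$th post is a record and no two of the first $k$ posts are consecutive. Lemma 1 gives
$$R(n)\ge\sum_{k=1}^m\Big(\frac1k-\frac1m\Big)\ge\ln(m+1)-1\ge\tfrac12\ln n-1 .$$

For part 4, we may assume $a\le b$ by exchanging the axes. Then $a<1/2$, so $m=\lceil1/a\rceil-1\ge2$. Also $b<1/(4a)\le(m+1)/4\le m-1$. Thus $1+b<m$, and part 2 applies. $\square$

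## 4. Placement theorems for a prescribed order

We begin with three lemmas on ordered packings.

**Lemma 2 (Sliding Lemma).** *A sequence with an ordered packing in a container can be packed into that container by bottom-left placement actions, in the same order. If the ordered packing is found online, so are the actions.*

**Proof.** Put each rectangle at its position in the ordered packing. Then move it alternately left and down, each time as far as possible, until it is stable. This ends, because every move decreases a coordinate to one of finitely many values. Earlier rectangles have moved only left and down, so by Definition 3 each starting position is free. $\square$

**Lemma 3 (Antidiagonal Lemma).** *Divide a container into a grid, with columns numbered from the left and rows from the bottom. Assign each rectangle to a cell $(i,j)$ so that $i+j$ never decreases along the sequence. If the packing in every cell is ordered, then the whole packing is ordered.*

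**Proof.** If $(i',j')\ne(i,j)$ and $i'+j'\ge i+j$, then $i'>i$ or $j'>j$. $\square$

So the cells of one antidiagonal can be filled in any interleaving, like separate bins.

**Lemma 4 (Small Rectangle Lemma).** *For every $\varepsilon\in(0,1)$ there is $\delta(\varepsilon)\in(0,1)$ with the following property. Every sequence with widths at most $\delta(\varepsilon)X$, heights at most $\delta(\varepsilon)Y$ and total area at most $(1-\varepsilon)XY$ has an ordered packing in an $X\times Y$ container, which can be found online. For total area at most $XY/32$, the value $2^{-9}$ suffices.*

**Proof.** Scale so that $X=Y=1$. Choose integers $q\ge2$ and $t\ge1$ with $8q(t+2)<2^t$, and put
$$M_j=2^{t+j},\qquad K_j=2q(t+j+1),\qquad s_0=1,\qquad s_{j+1}=s_j/M_j .$$
Then $\sum_{j\ge0}2K_j/M_j=8q(t+2)2^{-t}<1$. Call a rectangle *$j$-small* if its longer side is at most $s_{j+1}/q$.

We define a procedure $\mathcal A_j$ which packs $j$-small rectangles online into a square of side $s_j$, until it first rejects one. It divides the square into $M_j\times M_j$ cells of side $s=s_{j+1}$. Each cell is used for one type of rectangle.

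The $(j+1)$-small rectangles form one type, and their cells are packed by $\mathcal A_{j+1}$. Any other rectangle has its longer side in $(\lambda_k/(1+1/q),\lambda_k]$, where
$$\lambda_k=\frac sq\Big(1+\frac1q\Big)^{-k},\qquad 0\le k<q(t+j+1).$$
This range of $k$ suffices because $(1+1/q)^q\ge2$. The type of such a rectangle consists of $k$ and whether $w\ge h$. There are $K_j+1$ types in all.

A cell for a type with $w\ge h$ is divided into $\lfloor s/\lambda_k\rfloor$ columns of width $\lambda_k$. They are filled in turn from left to right, each from bottom to top, and a column is abandoned when the next rectangle does not fit. This packing is ordered. The cell rejects a rectangle when its last column is abandoned. At that moment:

- the columns cover at least a fraction $1-1/q$ of the width of the cell;
- each column is filled to at least a fraction $1-1/q$ of its height;
- each rectangle takes at least a fraction $1-1/q$ of the width of its column.

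So the cell has density at least $(1-1/q)^3$. Types with $w<h$ are treated symmetrically, with rows.

The procedure $\mathcal A_j$ visits the antidiagonals in increasing order, and keeps at most one open cell per type on the current one. An arriving rectangle is offered to the open cell of its type. If that cell rejects it, the cell is closed and called *full*. If the type now has no open cell, an unused cell of the current antidiagonal is opened for the rectangle. If there is no unused cell, all open cells are closed and the next antidiagonal is started. If there is no next antidiagonal, $\mathcal A_j$ rejects.

The recursion is finite, since no rectangle of the sequence is $j$-small for large $j$. The packing is ordered by Lemma 3.

When $\mathcal A_j$ rejects, each of its $2M_j-1$ antidiagonals has at most $K_j$ cells that are not full. So at least a fraction $1-2K_j/M_j$ of the cells are full. By downward induction on $j$, a rejection by $\mathcal A_j$ happens only at density at least
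$$\rho_j=(1-1/q)^3\prod_{i\ge j}(1-2K_i/M_i).$$
In particular,
$$\rho_0\ge(1-1/q)^3\big(1-8q(t+2)2^{-t}\big).$$
Choose $q$ and then $t$ so large that $\rho_0>1-\varepsilon$, and put $\delta(\varepsilon)=2^{-t}/q$. All rectangles are then $0$-small, and $\mathcal A_0$ rejects none. The choice $q=2$, $t=8$ gives $\rho_0\ge3/64>1/32$ and the value $2^{-9}$. $\square$

**Theorem 2 (Placement Theorem for Every Order).** *Let $a,b>0$ and $ab\ge2048$. Every sequence of rectangles with widths at most $W$, heights at most $H$ and total area at most $WH$ can be packed into a $(1+a)W\times(1+b)H$ container by bottom-left placement actions. This can be done in the given order, online and without rotations.*

**Proof.** Let $W=H=1$. Take a grid with column widths $1,a/2,a/2$ and row heights $1,b/2,b/2$.

The rectangles wider than $2^{-10}a$ have total height at most $2^{10}/a\le b/2$. Pile them in cell $(1,3)$. Among the others, those taller than $2^{-10}b$ have total width at most $2^{10}/b\le a/2$. Put them in a row in cell $(3,1)$. The rest go into cell $(2,2)$ by Lemma 4, since its area is $ab/4\ge32$.

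The three cells lie on one antidiagonal, so Lemmas 3 and 2 complete the proof. $\square$

In Lemma 2, each rectangle can be lowered vertically to its starting position. Hence the placements of Theorem 2 also obey the Tetris and gravity constraints of [5].

We now show that the leading constants in parts 1 and 2 of Theorem 1 are exact.

**Theorem 3.** *$F(n)\le(n+3)/2$, and $\lim_{a\to0^+}a\,G(a)=1$.*

**Proof.** For the first statement, let $W=H=1$. Rectangles wider than $1/2$ cannot stand side by side in a feasible packing, so their total height is at most 1. Give each of them its own level. Put each maximal run of $\ell$ other rectangles on $\lceil\ell/2\rceil$ levels, at most two to a level. Piling the levels in order gives an ordered packing. The sum of $\ell+1$ over all runs is at most $n+1$, so the height is at most $1+(n+1)/2$.

The second statement follows from Theorem 1 and the following claim.

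*Claim. For $0<\varepsilon\le1/3$ there is $\eta>0$ such that, for every $\omega>0$, every sequence with widths at most $\omega$, heights at most $\eta$ and total area at most 1 has an ordered packing in an $(\omega+1+3\varepsilon)\times(1+6\varepsilon)$ container.*

Indeed, let $a\le\eta$. Scale a feasible instance so that $W=\omega=(1+3\varepsilon)/a$ and $H=1/W$. The strip then has width $\omega+1+3\varepsilon$. The claim and Lemma 2 give $G(a)\le(1+3\varepsilon)(1+6\varepsilon)/a$.

To prove the claim, put $\delta=\delta(\varepsilon)$ and $\gamma=\delta\varepsilon$. Choose integers $K,m,L,D$, in this order, with
$$K\ge\frac1{\varepsilon\gamma},\qquad m\ge\frac1\gamma+2,\qquad L\ge\frac m\varepsilon,\qquad \zeta:=\frac2\gamma\sqrt{\frac{K+1}D}\le\frac{\varepsilon^2}m .$$
Put $N=L^D$ and $\eta=\delta\varepsilon/N$.

*Step 1: rounding.* Call a rectangle *thin* if $w\le\gamma$, and *thick* otherwise. A thick rectangle has rounded width $\hat w=\min(1,\lceil Kw\rceil/K)$. The *mass* of a rectangle is $wh$ if it is thin and $\hat wh$ if it is thick. Each mass is at most $\eta$, and the total mass is at most $1+\varepsilon$.

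For a set $S$ of rectangles, define $v(S)=(v_0,\dots,v_K)$ as follows. The entry $v_0$ is the total area of the thin members. For $k\ge1$, the entry $v_k$ is the total height of the thick members with $\hat w\ge k/K$. The mass of $S$ equals $v_0+\frac1K\sum_{k\ge1}v_k$, and each entry is at most this mass divided by $\gamma$.

*Step 2: a scale at which the sequence is nearly uniform.* Cut the sequence into $N$ consecutive pieces, possibly empty, each of mass at most $(1+\varepsilon)/N+\eta\le(1+2\varepsilon)/N$. For $0\le d\le D$, group the pieces into $L^d$ *blocks of level $d$*, each made of $L^{D-d}$ consecutive pieces. A block of level $d<D$ has $L$ *children* of level $d+1$.

For a block $B$ of level $d$, put $f(B)=L^dv(B)$. Its entries lie in $[0,2/\gamma]$, and it is the average of $f$ over the children of $B$. Let $E_d$ be the mean of $\|f(B)\|^2$ over level $d$, in the Euclidean norm. Then $0\le E_d\le4(K+1)/\gamma^2$. Moreover, $E_{d+1}-E_d$ is the mean of $\|f(S)-f(B)\|^2$ over the blocks $S$ of level $d+1$, where $B$ is the parent of $S$.

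Hence $E_{d+1}-E_d\le\zeta^2$ for some $d<D$. Fix this $d$, and put $e(S)=\|v(S)-v(B)/L\|$. By the Cauchy–Schwarz inequality,
$$\sum_{S\text{ of level }d+1}e(S)\le\zeta. \tag{1}$$

*Step 3: columns for one block.* Put $\tau=(1+2\varepsilon)L^{-d-1}\ge1/N$. Fix a block $B$ of level $d$ and let $u=v(B)/L$. Then
$$u_0+\frac1K\sum_{k\ge1}u_k\le\tau,\qquad \frac\tau\gamma\ge u_1\ge\dots\ge u_K. \tag{2}$$
We use $m$ columns, of widths
$$c_0=\omega,\qquad c_i=\frac{\#\{k\ge1:u_k>i\tau\}}K\quad(1\le i\le m-2),\qquad c_{m-1}=\frac{u_0/\tau+\varepsilon}{1-\varepsilon}.$$
Zero widths are allowed. Each $k$ is counted for at most $u_k/\tau$ values of $i$. So (2) gives
$$c_1+\dots+c_{m-1}\le\frac{1+\varepsilon}{1-\varepsilon}\le1+3\varepsilon .$$
It also gives $c_i<1$ for $1\le i\le m-2$, since not all $u_k$ can exceed $\tau$.

*Step 4: packing one child.* Let $S$ be a child of $B$, and let $e=e(S)$. We show that $S$ can be divided among $m$ cells, one in each column and each of height $\tau+\eta+e/\varepsilon$, with an ordered packing in every cell.

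The thin rectangles have widths at most $\delta c_{m-1}$ and heights at most $\delta\tau$. Their area is at most
$$u_0+e\le(1-\varepsilon)c_{m-1}(\tau+e/\varepsilon).$$
By Lemma 4 they fit in the last cell.

List the thick rectangles by nonincreasing width. For each of them, let $z$ be the total height of those listed before it. Send it to column 0 if $z<\tau+e$, and to column $i\ge1$ if $i\tau+e\le z<(i+1)\tau+e$. Each column receives total height at most $\tau+e+\eta$.

Suppose that a rectangle with $\hat w=k/K$ is sent to column $i\ge1$. Then $v_k(S)>z\ge i\tau+e$, so $u_k>i\tau$. By (2), $i\le m-2$ and $c_i\ge\hat w$. Since $c_i<1$, we have $\hat w<1$, and therefore $w\le\hat w\le c_i$. So each thick rectangle fits in its column. In each cell, pile the thick rectangles in their original order.

*Step 5: assembling.* Give $B$ a grid with these $m$ columns and $L+m-1$ rows. Its $r$th child uses the antidiagonal of cells $(i,r+m-1-i)$, $0\le i<m$. The height of a row is $\tau+\eta$, plus $e(S)/\varepsilon$ for each child $S$ that uses the row. By Lemma 3, the packing of $B$ is ordered.

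Pile the $L^d$ grids in order. Each child uses $m$ rows, so by (1) the total height is at most
$$L^d(L+m)(\tau+\eta)+\frac{m\zeta}\varepsilon\le(1+\varepsilon)(1+3\varepsilon)+\varepsilon\le1+6\varepsilon .$$
This proves the claim. $\square$

## 5. Placement theorem for a random order

In this section $W=H=1$ and the strip has width 1. We will divide the rectangles into *stacked* and *inserted* ones. The stacked rectangles are piled against the left border in their order of arrival.

A rectangle is *narrow* if $w\le1/2$. A *room* is a region $[1/2,1]\times J$, where $J$ is the $y$-interval occupied by one or more successive narrow rectangles of the stack. We say that these rectangles *form* the room.

**Lemma 5 (Room Lemma).** *Suppose that the inserted rectangles have an ordered packing in which each lies in a room formed by rectangles that arrive before it. Then the whole sequence can be placed by bottom-left placement actions, and the height is that of the stack.*

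**Proof.** Place each stacked rectangle at its position in the stack. Place each inserted rectangle at its position in the ordered packing, and slide it as in Lemma 2.

An inserted rectangle starts, and hence stays, below the current top of the stack. So the position of every stacked rectangle is free, and it is clearly stable. The starting position of an inserted rectangle avoids the stack because it lies in a room. It avoids the earlier inserted rectangles by Definition 3. $\square$

Give a narrow rectangle a *value* equal to its height, and any other rectangle the value 0. Rank the rectangles once and for all so that their values satisfy $g_1\ge\dots\ge g_n$. In this section, a *record* is a rectangle whose rank is smaller than the ranks of all its predecessors.

Let $T$ be the first position such that the values at positions $T-1$ and $T$ have sum at least 1. If there is none, let $T=n$. In the first case, the narrow rectangles among these two can form a room tall enough for every later rectangle. So records will be needed only up to position $T$, and this saving produces the constant $1/2$.

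**Lemma 6 (Record Lemma).** *In a uniformly random order, the expected total value of the records at positions up to $T$ is at most $\frac12\ln n+O(1)$, with an absolute implied constant.*

**Proof.** Assume $n\ge4$. Put
$$Q=\max\big(\{n\}\cup\{ij: 1\le i\le j\le n,\ g_i+g_j\ge1\}\big),\qquad k=Q/n\in[1,n].$$

*Ranks at least $k$.* The rectangle of rank $i$ is a record with probability $1/i$. So these ranks contribute at most
$$\sum_{k\le i\le n}\frac{g_i}i\le1+\int_k^n g_{\lceil x\rceil}\,\frac{dx}x .$$
The map $x\mapsto Q/x$ preserves the interval $[k,n]$ and the measure $dx/x$. For nonintegral $x$ we have $\lceil x\rceil\lceil Q/x\rceil>Q$, and therefore $g_{\lceil x\rceil}+g_{\lceil Q/x\rceil}<1$. Hence the integral is at most $\frac12\ln(n/k)\le\frac12\ln n$.

*Ranks less than $k$.* We show that the expected number of such records up to position $T$ is $O(1)$. This is clear if $k<2$. Otherwise $Q=ij$, where $g_i+g_j\ge1$ and $2\le k\le i\le j$.

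Let $A$ consist of the ranks $1,\dots,\lfloor i/2\rfloor$, and $B$ of the remaining ranks up to $j$. Then $|A|\ge i/3$ and $|B|\ge j/2$. For $2l\le n$, let $X_l$ indicate that position $2l-1$ has its rank in $A$ and position $2l$ has its rank in $B$. If $X_l=1$, then $T\le2l$. We have
$$p:=\mathbb EX_l=\frac{|A||B|}{n(n-1)}\ge\frac k{6n},$$
and for $l\ne l'$,
$$\mathbb EX_lX_{l'}\le p^2\frac{n(n-1)}{(n-2)(n-3)}\le p^2\Big(1+\frac{20}n\Big).$$
For $2s\le n$, Chebyshev's inequality applied to $X_1+\dots+X_s$ gives
$$\Pr(T>2s)\le\frac1{sp}+\frac{20}n\le\frac{26n}{ks}.$$
The final bound is trivial for $2s>n$.

Put $s_r=2^r\lceil n/k\rceil$. On average, the first $2s_0$ positions contain at most 4 rectangles of rank less than $k$. Let $N_r$ be the number of records at positions in $(2s_r,4s_r]$. In a random permutation, position $l$ holds a record with probability $1/l$, and these events are independent. So $\mathbb EN_r\le1$ and $\mathbb EN_r^2\le2$. By the Cauchy–Schwarz inequality,
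$$\sum_{r\ge0}\mathbb E\big[N_r\,\mathbf 1_{T>2s_r}\big]\le\sum_{r\ge0}\sqrt{52\cdot2^{-r}}=O(1).$$
This bounds the expected number of records after position $2s_0$ and up to position $T$. $\square$

**Theorem 4 (Random Order Placement Theorem).** *$R(n)=\frac12\ln n+O(1)$.*

**Proof.** By Theorem 1, only the upper bound remains. Generate the order from independent uniform arrival times in $(0,1]$. For $j\ge0$, *phase $j$* is the time interval $(2^{-j-1},2^{-j}]$. Let $P_j$ be the set of rectangles that arrive by time $2^{-j}$, and let $A_j$ be its total area. Put
$$\delta=2^{-9},\qquad\kappa=2^{14},\qquad z_j=2^{-j/2}/32,\qquad Z_j=A_j/z_j .$$
Since $\mathbb EA_j\le2^{-j}$, we have $\sum_j\mathbb EZ_j=O(1)$.

*Step 1: the stack.* A rectangle is stacked if at least one of the following rules selects it.

(a) Stack the narrow records at positions up to $T$, and the rectangles at positions $T-1$ and $T$.

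(b) For each $j$, stack the rectangles of phase $j$ that are wider than $\delta z_j$.

(c) For each $j$, let $U_j$ consist of the members of $P_j$ with $w\le\delta z_j$ and $h\le Z_j$. Scan $U_j$ by nonincreasing height, with a fixed rule for ties. Stop when the scanned members that belong to $P_{j+1}$ have total height at least $\kappa Z_j$, or when $U_j$ is exhausted. Stack all scanned rectangles. Those in $P_{j+1}$ are the *pillars* for phase $j$.

By Lemma 6, rule (a) contributes expected height at most $\frac12\ln n+O(1)$. Rule (b) contributes at most $Z_j/\delta$ for each $j$.

For rule (c), condition on $P_j$. This fixes $Z_j$ and $U_j$, and each member of $U_j$ belongs to $P_{j+1}$ independently with probability $1/2$. Whether a member is scanned depends only on the members before it in the scan. So the expected scanned height is twice the expected height of the pillars, and is therefore at most $2(\kappa+1)Z_j$.

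Altogether, the stack has expected height at most $\frac12\ln n+O(1)$. It remains to position the other rectangles as Lemma 5 requires.

*Step 2: lanes.* Give phase $j$ four adjacent vertical *lanes* of width $z_j$, numbered 1 to 4 from the left. Since $\sum_j4z_j<1/2$, all lanes fit in $1/2\le x\le1$, with those of later phases further right. Inserted rectangles from different phases then satisfy Definition 3.

Fix $j$ and drop it from $A_j$, $z_j$ and $Z_j$. An inserted rectangle of phase $j$ has width at most $\delta z$. Call it *tall* if $h>Z$, and *short* otherwise. The tall rectangles have total width at most $A/Z=z$.

Each tall rectangle has a *main room*. Up to position $T$, this is the room formed by the last record before it. After position $T$, it is the room formed by the narrow rectangles among positions $T-1$ and $T$. In either case the room already exists, and the rectangle is not taller than the room.

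*Step 3: short rectangles.* Suppose that there are short rectangles. Then the scan in (c) stopped with pillars of total height at least $\kappa Z$. Let $\theta\le Z$ be the height of the last scanned rectangle. Every pillar has height at least $\theta$, and every short rectangle has height at most $\theta$.

Disregard the last record of $P_{j+1}$ and the rectangles at positions $T-1$ and $T$. The remaining pillars have total height at least $(\kappa-3)Z$. Each lies entirely above or entirely below the room that serves as main room at the start of the phase. Keep only those on the side with the larger total height. Any subsequent main room lies above all the kept pillars. Thus every main room of this phase is above all the kept pillars or below all of them.

Cut the rooms of the kept pillars into horizontal *slots* of height $\theta$. A pillar of height $h\ge\theta$ gives at least $h/(2\theta)$ slots. Pair the slots from bottom to top. The number of pairs is at least
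$$\frac{(\kappa-3)Z}{8\theta}-1\ge\frac{2046\,Z}\theta .$$

Each short rectangle has area at most $\delta\theta z$. Cut the sequence of short rectangles greedily into runs of area at most $\delta\theta z$. Any two successive runs together exceed this area, so the number of runs is at most
$$\frac{2A}{\delta\theta z}+1\le\frac{1025\,Z}\theta .$$
Assign successive runs to successive pairs of slots.

Within a run, the rectangles taller than $\delta\theta$ have total width at most $z$. Put them in a row in lane 2 of the upper slot. The others have an ordered packing in lane 3 of the lower slot, by Lemma 4.

*Step 4: tall rectangles.* Put each tall rectangle on the floor of its main room. Use lane 4 if that room is below the slots, and lane 1 if it is above them or there are no slots. In either lane, let each rectangle begin at the $x$-coordinate where the previous one ends. They fit, since their total width is at most $z$.

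*Step 5: the packing is ordered.* Take two inserted rectangles of the phase. If they are short and belong to different runs, the later one is above the earlier one. If they share a lane and are both tall or in the same run, Definition 3 holds by construction. In all other cases they are in different lanes, and the left one is above the right one. Then Definition 3 holds whichever arrives first.

Lemma 5 now applies, and the bound of Step 1 proves the theorem. $\square$

## 6. Open problem

We have found the leading constants of the loss in the bottom-left placement theorem for a prescribed order, a random order and a slightly widened strip. Three questions remain.

The upper bounds for $G(a)$ in Theorem 3 and for $R(n)$ in Theorem 4 use the whole sequence in advance. What are the best constants for online placement?

When rotations are allowed, our lower bounds use very elongated containers. How do $F$, $G$ and $R$ depend on the aspect ratio of the container?

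Finally, Theorems 1 and 2 place the threshold for $ab$ between $1/4$ and $2048$, and Theorem 3 shows that it tends to 1 as $a\to0$. Does $ab\ge1$ always suffice? In particular, can every feasible instance be packed in every order into a $2W\times2H$ container by bottom-left placement actions?
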